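# Quasi-isometric rigidity of James' symmetric positive-definite matrix bicone

Claude

*Autonomous unpublished manuscript*

**Abstract.** James' map identifies the cone of symmetric positive-definite $n\times n$ matrices with the bicone $0\prec X\prec I$. The Hilbert distance of the bicone has a compact isometry group, so the affine invariance of the cone appears to be lost. We show that it survives at large scale and can be recovered from the distance alone. For $n\ge3$, the coarsely surjective maps that preserve the Hilbert distance up to an additive constant are exactly those at bounded distance from an automorphism or anti-automorphism of the Loewner order. More generally, we classify all quasi-isometries of the Hilbert and bilogdet distances, with uniform bounds. The additional ones are explicit slides along a family of curves, which fix a rigid core, together with one exceptional involution when $n=3$. Rigidity fails for $n=2$. The classification also holds for the Hilbert geometry of complex quantum effects.

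## 1 Introduction

Write $\mathrm{PD}(n)$ for the cone of real symmetric positive-definite (SPD) $n\times n$ matrices and $\preceq$ for the Loewner order. James' map $\iota(P)=P(I+P)^{-1}$ [1] carries $\mathrm{PD}(n)$ onto the bicone, or variance-precision manifold,
$$\mathcal V=\mathrm{VPM}^\circ(n)=\{X:0\prec X\prec I\}.$$
The affine-invariant Riemannian (AIRM) distance on $\mathrm{PD}(n)$ is preserved by every congruence. The distances that Karwowski and Nielsen [2, 3] introduced on the bicone are not. This paper asks how much symmetry these distances have once bounded errors are allowed.

**Definition 1 (Quasi-isometries and rough isometries).** A map $f$ between metric spaces is an *$(L,A)$-quasi-isometric embedding* if
$$L^{-1}d(x,y)-A\le d(f(x),f(y))\le L\,d(x,y)+A .$$
It is an *$(L,A)$-quasi-isometry* if its image is also $A$-dense. A quasi-isometry with $L=1$ is a *rough isometry*.

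### 1.1 Hilbert and bilogdet distances

The Hilbert distance of the bicone is [2]
$$d_H(X,Y)=\log M(X,Y)+\log M(Y,X),\tag{1}$$
where
$$M(X,Y)=\max\{\lambda_{\max}(Y^{-1}X),\ \lambda_{\max}((I-Y)^{-1}(I-X))\}\ge 1 .$$
The Hessian of the bilogdet function $\Psi(X)=-\log\det X-\log\det(I-X)$ defines a Riemannian distance $d_\Psi$ with $d_H/\sqrt2\le d_\Psi\le\sqrt n\,d_H$ [3]. The two distances therefore have the same quasi-isometries.

It is also proved in [3] that $d_H(\iota P,\iota Q)\le\sqrt2\,d_{\mathrm{AIRM}}(P,Q)$, and that no constant gives a reverse inequality when $n\ge2$.

### 1.2 Affine symmetries on the bicone

Transporting congruence and inversion by $\iota$ gives the maps
$$\Phi_g(X)=\iota\big(g\,\iota^{-1}(X)\,g^\top\big)\quad(g\in\mathrm{GL}(n)),\qquad J(X)=I-X .$$
The $\Phi_g$ extend to the closed bicone and are exactly its order automorphisms. See Šemrl [6], and Mori and Šemrl [5] for the complex analogue. Using a theorem of Walsh [4], Karwowski and Nielsen [2] showed that for $n\geq 2$ the isometries of $d_H$ are just $\Phi_k$ and $J\Phi_k$ with $k\in O(n)$.

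### 1.3 Large-scale rigidity

Hilbert geometries of polytopes are bi-Lipschitz to Euclidean space [7, 8]. Those of smooth bodies with positive curvature are bi-Lipschitz to hyperbolic space [9]. Both classes have very flexible quasi-isometries.

In contrast, Kleiner and Leeb [10] and Eskin and Farb [11] proved that quasi-isometries of irreducible higher-rank symmetric spaces of noncompact type are close to isometries. This covers the Hilbert geometry of unit-trace SPD matrices for $n\ge3$. It does not cover the bicone, which is not quasi-isometric to any homogeneous space (Corollary 2).

We borrow their strategy, which goes back to Mostow [12]: control the quasi-flats, then pass to an automorphism of a spherical building. The use of topological dimension in ultralimits comes from [10]. Kleiner and Lang [13] prove stability and intersection results for quasi-flats in much more general spaces. Section 3 proves the versions we need directly, by shrinking spectral gaps. The main new content is the classification in Section 4, where the group that appears is much larger than the isometry group.

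### 1.4 Contributions and paper outline

Our results, for $n\ge3$, are the following.

- Every quasi-isometry of the bicone is uniformly close to a composition of a slide, a map $\Phi_g$, possibly $J$, and possibly, when $n=3$, an exceptional flip. Every such composition is a quasi-isometry (Theorem 1).
- Every rough isometry of $d_H$ is uniformly close to some $\Phi_g$ or $J\Phi_g$, and all of these maps are rough isometries (Theorem 2).
- No replacement for James' map makes the Hilbert and AIRM distances quasi-isometric (Corollary 2).
- Both classifications hold for complex Hermitian effects (Theorem 3).

Proposition 6 shows that the hypothesis $n\ge3$ is needed.

Section 2 derives a distance formula and constructs the examples. Section 3 attaches a map on subspaces to each quasi-isometry. Section 4 proves the classification, and Section 5 discusses it. Appendix A lists the notation.

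## 2 The Hilbert VPM distance at large scale

### 2.1 Preliminaries

Throughout, $n\ge2$. The symbol $O(1)$ denotes a quantity bounded in terms of $n$ and, when present, $L$ and $A$. We use the maximum norm on $\mathbb R^n$ and write $N_r$ for closed $r$-neighborhoods. We put $x^\pm=\max(\pm x,0)$, applied coordinatewise to vectors, and $\log0=-\infty$.

Let $d_T(P,Q)=\max_i|\log\lambda_i(Q^{-1}P)|$ be the Thompson distance. Except when discussing rough isometries, we work with
$$d(X,Y)=\max\{d_T(X,Y),\,d_T(I-X,I-Y)\}.$$
By (1), $d\le d_H\le2d$. For $g\in\mathrm{GL}(n)$, put $\kappa(g)=\|\log(g^\top g)\|_{op}$.

**Lemma 1 (Order automorphisms are rough isometries).** *We have*
$$d_T(\Phi_gX,\,gXg^\top)\le\kappa(g),\qquad d_T(I-\Phi_gX,\ g^{-\top}(I-X)g^{-1})\le\kappa(g).$$
*Hence $\Phi_g$ changes $d$ by at most $2\kappa(g)$ and $d_H$ by at most $4\kappa(g)$.*

**Proof:** With $P=\iota^{-1}(X)$, we have $X=(I+P^{-1})^{-1}$ and $I-X=(I+P)^{-1}$, while
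$$\Phi_gX=g\,(g^\top g+P^{-1})^{-1}g^\top,\qquad I-\Phi_gX=g^{-\top}\big((g^\top g)^{-1}+P\big)^{-1}g^{-1}.$$
Now use $e^{-\kappa(g)}I\preceq(g^\top g)^{\pm1}\preceq e^{\kappa(g)}I$. The last assertion follows because $\lambda_{\max}(Y^{-1}X)$ is invariant under simultaneous congruence. □

### 2.2 Weights and a distance formula

For $t\in\mathbb R^n$ and $g\in\mathrm{GL}(n)$, write
$$e^t=\mathrm{diag}(e^{t_1},\dots,e^{t_n}),\qquad [g,t]=\iota(ge^tg^\top),\qquad [t]=[I,t].$$
Let $C=\{t:t_1\ge\dots\ge t_n\}$. Each $X\in\mathcal V$ equals $[k,t]$ for some $k\in O(n)$ and a unique $t=\tau(X)\in C$. Explicitly, $t_i=\log\frac{x_i}{1-x_i}$, where $x_1\ge\dots\ge x_n$ are the eigenvalues of $X$.

**Definition 2 (Weights).** Put $v(x,y)=\max(x^+-y^+,\ y^--x^-)$, and
$$v_{ij}(t)=v(t_i,t_j),\qquad w_{ij}(t)=\max(v_{ij}(t),v_{ji}(t)).$$
The *weights* of $X$ are the numbers $w_{ij}(\tau X)$.

Thus $w_{ij}=|t_i-t_j|$ when $t_i$ and $t_j$ have the same sign, and $w_{ij}=\max(|t_i|,|t_j|)$ otherwise. The function $v$ satisfies the triangle inequality and is nonincreasing in $y$. It is nonpositive for $x\le y$, and lies between $(x-y)/2$ and $x-y$ for $x\ge y$.

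For $k,l\in O(n)$, set
$$\alpha_t(k,l)=\max_{i,j}\big(w_{ij}(t)+\log|(k^\top l)_{ij}|^2\big).$$

**Lemma 2 (Distance formula).**

*(a) For $k\in O(n)$ and $t,s\in\mathbb R^n$, we have $\frac12\|t-s\|\le d([k,t],[k,s])\le\|t-s\|$.*

*(b) For $u\in \mathrm{GL}(n)$, up to an error bounded in terms of $n$ and $\kappa(u)$, the distance $d([t],[u,s])$ equals*
$$\max_{i,j}\max\big\{v(s_j,t_i)+\log|u_{ij}|^2,\ \ v(t_j,s_i)+\log|(u^{-1})_{ij}|^2\big\}.$$

*(c) Let $X=[k,t]$ and $Y=[l,s]$, with $k,l\in O(n)$ and $t,s\in C$. Then $\|t-s\|\le2d(X,Y)$ and*
$$\tfrac12\alpha_t(k,l)-O(1)\le d(X,Y)\le\alpha_t(k,l)+\|t-s\|+O(1).$$

**Proof:** (a) For corresponding eigenvalues $x_i$ and $y_i$, the two numbers $|\log\frac{x_i}{y_i}|$ and $|\log\frac{1-x_i}{1-y_i}|$ add up to $|t_i-s_i|$.

(b) The matrices $[s]$ and $(I-[s])^{-1}$ are within Thompson distance $\log2$ of $e^{-s^-}$ and $e^{s^+}$, respectively. By Lemma 1 we may therefore replace $[u,s]$ by $ue^{-s^-}u^\top$ and $(I-[u,s])^{-1}$ by $ue^{s^+}u^\top$, and likewise for $[t]$. The operator norm is comparable to the largest absolute entry, so for $a,a'\in\mathbb R^n$,
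$$\log\lambda_{\max}(e^{-a}ue^{a'}u^\top)=2\log\|e^{-a/2}ue^{a'/2}\|_{op}=\max_{i,j}\big(a'_j-a_i+\log|u_{ij}|^2\big)+O(1).\tag{2}$$
Taking $(a,a')=(t^+,s^+)$ and $(-t^-,-s^-)$ gives the first term. Exchanging the two points gives the second.

(c) Monotonicity of ordered eigenvalues under $\preceq$ gives $d([l,t],[l,s])\le d(X,Y)$. Hence $\|t-s\|\le2d(X,Y)$ and $d([k,t],[l,t])\le2d(X,Y)$. By (b) with $u=k^\top l$, we have $d([k,t],[l,t])=\alpha_t(k,l)+O(1)$. The upper bound follows from the triangle inequality. □

### 2.3 Meridians, the core and slides

For $t\in C$, put $b(t)=(w_{12},w_{23},\dots,w_{n-1,n})$ and $z(t)=\sum_i t_i$. The *height*
$$z(X)=z(\tau X)=\log\det X-\log\det(I-X)$$
is Lipschitz by Lemma 2(c).

**Definition 3 (Meridians and core).** A *meridian* is a set $\{[k,t]:t\in C,\ b(t)=b\}$, with $k\in O(n)$ and $b\in[0,\infty)^{n-1}$ fixed. The *core* is the set of $X$ such that $\tau(X)$ lies in one of the cones
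$$C_p=\{t\in C:\ t_p\ge0\ge t_{p+1},\ \ t_1+t_{p+1}\ge0\ge t_p+t_n\},\qquad1\le p<n .$$

The last two inequalities say that the intervals $[t_p,t_1]$ and $[-t_{p+1},-t_n]$ meet. For example, the core contains every $X$ with $\lambda_{\max}(X)+\lambda_{\min}(X)=1$.

For $n\ge3$, each $C_p$ has nonempty interior: take $t_p<-t_{p+1}<t_1$ if $p\ge2$, and $-t_2<t_1<-t_n$ if $p=1$.

Since $b_i=0$ exactly when $t_i=t_{i+1}$, the eigenspaces are constant along a meridian. Hence the meridians partition $\mathcal V$. The meridian with $b=0$ is the *axis* of scalar matrices.

**Lemma 3 (Weights along a meridian).** *The map $(b,z):C\to[0,\infty)^{n-1}\times\mathbb R$ is a bi-Lipschitz bijection. Along a meridian parameterized by $z$:*

*(a) each $t_i$ is nondecreasing and $1$-Lipschitz;*

*(b) all weights are locally constant outside the core;*

*(c) $W=\sum_{i<j}w_{ij}$ is constant near both ends and monotone on each of at most $2n$ intervals covering $\mathbb R$, and $|dW/dz|\ge1/n$ almost everywhere in the interior of each $C_p$.*

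**Proof:** Fix $b$. Let $t^{(p)}$ be the vector with $t_p=0$ and $t_i-t_{i+1}=b_i$ for all $i$. The level set of $b$ is the following polygonal line. It arrives at $t^{(1)}$ along a ray of direction $\mathbf 1=(1,\dots,1)$. For each $p<n$, it goes from $t^{(p)}$ to $t^{(p+1)}$ in two legs:

- the first leg raises $t_1,\dots,t_p$ together by $b_p$;
- the second leg raises $t_{p+1},\dots,t_n$ together by $b_p$.

It then leaves $t^{(n)}$ along a ray of direction $\mathbf 1$. Indeed, the two legs list exactly the solutions of $\max(t_p,-t_{p+1})=b_p$ with $t_p\ge0\ge t_{p+1}$.

This proves (a) and bijectivity. The map $(b,z)$ is a bijection between convex sets that is linear on each of finitely many closed polyhedral cones, so it is bi-Lipschitz.

On the rays, all weights are constant. On the legs of index $p$, only the weights $w_{ij}=\max(t_i,-t_j)$ with $i\le p<j$ can change.

On the first leg these weights are nondecreasing, and $t_p+t_n\le0$. Where $t_1+t_{p+1}<0$, they all equal $-t_j$ and are constant. The rest of the leg lies in $C_p$, and there $w_{1,p+1}=t_1$ has slope $1/p$.

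On the second leg they are nonincreasing, and $t_1+t_{p+1}\ge0$. Where $t_p+t_n>0$, they all equal $t_i$ and are constant. The rest lies in $C_p$, and there $w_{pn}=-t_n$ has slope $-1/(n-p)$. □

**Proposition 1 (Maps along meridians).** *Suppose that $T:\mathcal V\to\mathcal V$ sends each meridian into itself and preserves all weights. Put $\zeta=z\circ T$. Then $T$ is a quasi-isometry if and only if, for some $\lambda$,*
$$\begin{aligned}|\zeta(X)-\zeta(Y)|&\le\lambda\,d(X,Y)+\lambda&&\text{for all }X,Y,\\ |z(X)-z(Y)|&\le\lambda\,|\zeta(X)-\zeta(Y)|+\lambda&&\text{for }X,Y\text{ on a common meridian.}\end{aligned}\tag{3}$$

**Proof:** The conditions are necessary because $z$ is Lipschitz on $\mathcal V$ and uniformly bi-Lipschitz on meridians.

Conversely, write $X=[k,t]$ and $Y=[l,s]$ as in Lemma 2(c), and put $\beta=\|b(t)-b(s)\|+\alpha_t(k,l)^+$. By Lemmas 2 and 3, $d(X,Y)$ is comparable to $\beta+|z(X)-z(Y)|$, up to multiplicative and additive constants. Applying $T$ does not change $\beta$, so $d(TX,TY)$ is comparable to $\beta+|\zeta(X)-\zeta(Y)|$. This gives the upper bound on $d(TX,TY)$.

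For the lower bound, let $Y'$ be the point of height $z(X)$ on the meridian of $Y$. Then $d(X,Y')=O(\beta+1)$, and
$$|z(X)-z(Y)|\le\lambda|\zeta(Y')-\zeta(Y)|+\lambda\le\lambda|\zeta(X)-\zeta(Y)|+\lambda^2d(X,Y')+\lambda^2+\lambda .$$
Finally, a quasi-isometric embedding $\mathbb R\to\mathbb R$ is coarsely onto, with a constant depending only on its own constants. Hence $T$ is coarsely onto. □

**Definition 4 (Slides).** A *slide* is a map $\sigma:\mathcal V\to\mathcal V$ that fixes the core pointwise, sends each meridian into itself by a nondecreasing map, and for which $\zeta=z\circ\sigma$ satisfies (3).

A slide preserves all weights by Lemma 3(b), so it is a quasi-isometry.

**Example 1.** Let $\varphi$ be any $\frac12$-Lipschitz function on $(\mathcal V,d)$ that vanishes on the core. Then $\zeta=z+\varphi$ defines a slide. When $\varphi$ is half the distance to the core, the displacement is unbounded.

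**Proposition 2 (The exceptional flip).** *For $n=3$, the involution $\theta$ that acts on each meridian by $z\mapsto-z$ is a quasi-isometry.*

**Proof:** Put $B=b_1+b_2$ and follow the legs in Lemma 3. We find $w_{13}=B$ for $|z|\ge B$. On $[-B,b_1-b_2]$ we have $w_{13}=\max(b_1,\frac{B-z}2)$, and on $[b_1-b_2,B]$ we have $w_{13}=\max(b_2,\frac{B+z}2)$. Thus
$$w_{13}=\min\Big\{B,\ \max\Big(b_1,\,b_2,\,\frac{B+|z|}2\Big)\Big\},$$
which is even in $z$. Apply Proposition 1. □

## 3 Quasi-flats and the boundary map

### 3.1 Sectors

Let $\Delta$ be the simplicial complex whose vertices are the nonzero proper subspaces of $\mathbb R^n$ and whose simplices are the flags. Every subcomplex is understood to contain the empty flag. We identify a flag with the subcomplex of its faces.

The *spectral flag* of $X$ consists of the nonzero proper subspaces obtained by summing the eigenspaces whose eigenvalues exceed some threshold.

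**Definition 5 (Sectors).** For a subcomplex $K$, let $S_K$ be the set of matrices whose spectral flag belongs to $K$. For the complete flag $\xi=\xi(k)$ spanned by the successive columns of $k\in O(n)$, the set $S_\xi=\{[k,t]:t\in C\}$ is a *sector*.

Write $E\sim E'$ when two sets are at finite Hausdorff distance.

**Lemma 4 (Divergence of sectors).** *For flags $F,F'$ there is a constant $c$ with the following property. If $X\in S_F$, $Y\in S_{F'}$, and $F\cap F'$ has no member of dimension $m$, then $t=\tau(X)$ satisfies*
$$t_m-t_{m+1}\le4d(X,Y)+c.\tag{4}$$
*Consequently, for finite subcomplexes $K$ and $K'$:*

*(a) for each $r$, the set $N_r(S_K)\cap N_r(S_{K'})$ lies within finite distance of $S_{K\cap K'}$;*

*(b) $S_K$ lies within finite distance of $S_{K'}$ only if $K\subset K'$.*

**Proof:** Fix $k,l$ with $F\subset\xi(k)$ and $F'\subset\xi(l)$, and write $X=[k,t]$ and $Y=[l,s]$. If $F$ or $F'$ has no member of dimension $m$, then $t_m=t_{m+1}$ or $s_m=s_{m+1}$, and (4) follows from $\|t-s\|\le2d(X,Y)$.

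Otherwise the two members differ, so $(k^\top l)_{ij}\ne0$ for some $i\le m<j$. Lemma 2(c) gives $t_m-t_{m+1}\le2w_{ij}(t)\le4d(X,Y)+c$.

For (a), close the gaps that (4) bounds. For (b), take $X$ with a given spectral flag $F\in K$ and all nonzero gaps large. Then (4) forces $F\subset F'$ for some $F'\in K'$. □

For $g\in\mathrm{GL}(n)$, put $\mathcal A_g=\{[g,t]:t\in\mathbb R^n\}$. Let $\Sigma_g$ be the finite subcomplex of flags whose members are spanned by columns of $g$.

**Lemma 5 (Action on sectors).** *The Hausdorff distance between $\Phi_g(S_\xi)$ and $S_{g\xi}$ is bounded in terms of $n$ and $\kappa(g)$. The same holds for $\mathcal A_g$ and $S_{\Sigma_g}$.*

**Proof:** Let $\xi=\xi(k)$, and write $gk=lu$ with $l$ orthogonal and $u$ upper triangular. Then $g\xi=\xi(l)$ and $\kappa(u)=\kappa(g)$. For $t\in C$ and $i\le j$, we have $v(t_j,t_i)\le0$. So Lemma 2(b) bounds $d([l,t],[gk,t])=d([t],[u,t])$. For the second assertion, let $k$ range over the permutation matrices. □

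### 3.2 Shrinking spectral gaps

**Definition 6 (Shrinking maps).** For $\eta\ge0$ and $t\in C$, set $t^+_{n+1}=t^-_0=0$ and
$$(\rho_\eta t)_i=\sum_{j=i}^n(t_j^+-t_{j+1}^+-\eta)^+-\sum_{j=1}^i(t_j^--t_{j-1}^--\eta)^+ .$$
Define $\rho_\eta[k,t]=[k,\rho_\eta t]$ for $k\in O(n)$.

This shortens each gap between the numbers $t_1,\dots,t_n,0$ by $\eta$, or closes it, and keeps $0$ fixed. Equal coordinates stay equal, so $\rho_\eta$ is well defined on $\mathcal V$.

**Lemma 6 (Shrinking estimates).** *There is $c=c(n)$ such that, for every union $\mathcal Y$ of sectors:*

*(a) $\rho_0=\mathrm{id}$ and $d(\rho_\eta X,\rho_{\eta'}X)\le n|\eta-\eta'|$;*

*(b) $d(\rho_\eta X,\rho_\eta Y)\le(2d(X,Y)-\eta)^++c\|\tau X-\tau Y\|+c$;*

*(c) $\mathrm{dist}(\rho_\eta X,\mathcal Y)\le(2\,\mathrm{dist}(X,\mathcal Y)-\eta)^++c$.*

**Proof:** The two sums in Definition 6 are at most $t_i^+$ and $t_i^-$, respectively. Hence they are the positive and negative parts of $(\rho_\eta t)_i$. Part (a) follows, and so does
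$$w_{ij}(\rho_\eta t)\le(w_{ij}(t)-\eta)^+ .$$
Write $X=[k,t]$ and $Y=[l,s]$. The entries of $k^\top l$ have modulus at most $1$, so
$$\alpha_{\rho_\eta t}(k,l)\le(\alpha_t(k,l)-\eta)^+\le(2d(X,Y)-\eta)^++O(1).$$
Part (b) follows from Lemma 2(c), since the maps $\rho_\eta$ are uniformly Lipschitz on $C$. For (c), let $Y\in S_{\xi(l)}\subset\mathcal Y$ and compare $\rho_\eta X$ with $[l,\rho_\eta t]$. □

### 3.3 Quasi-flats

We use two facts about a compact metric space $Z$ [14, Theorems VI 7 and VI 4].

- If some continuous map $Z\to\mathbb R^n$ has totally disconnected fibers, then $\dim Z\le n$.
- If $\dim Z\le n$, then every continuous map from a closed subset of $Z$ to the sphere $\mathbb S^n$ extends to $Z$.

For ultralimits, see [15, Chapter I.5].

**Lemma 7 (Halving the distance).** *There are $\Lambda,r_0\geq1$, depending only on $n,L,A$, with the following property. Let $\phi:\mathbb R^n\to\mathcal V$ be an $(L,A)$-quasi-isometric embedding, let $\mathcal Y$ be a union of sectors, and let $r\ge r_0$. If $\phi(B(x,\Lambda r))\subset N_r(\mathcal Y)$, then $\phi(x)\in N_{r/2}(\mathcal Y)$.*

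**Proof:** Otherwise there are counterexamples $\phi_m,\mathcal Y_m,r_m$ with $x=0$, $\Lambda=m$ and $r_m\ge m$. Let $\mathcal V_\omega$ be an ultralimit of the pointed spaces $(\mathcal V,d/r_m,\phi_m(0))$, with base point $o$. By Lemmas 2 and 6, the following maps pass to the limit:

- $x\mapsto\phi_m(r_mx)$ gives an $L$-bi-Lipschitz embedding $\phi_\omega$ with $\phi_\omega(0)=o$;
- $(\tau-\tau(\phi_m(0)))/r_m$ gives a Lipschitz map $\tau_\omega:\mathcal V_\omega\to\mathbb R^n$;
- $\rho_{\eta r_m}$ gives maps $\rho^\omega_\eta$ satisfying (a) and (b) of Lemma 6, without the additive constant.

By (b), for $\eta>0$ the map $\rho_\eta^\omega$ is locally constant on each fiber of $\tau_\omega$. By (a), a connected subset of a fiber therefore has diameter at most $2n\eta$, for every $\eta>0$. So the fibers are totally disconnected, and compact subsets of $\mathcal V_\omega$ have dimension at most $n$.

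Take $R>2nL$ and $Q=\bar B(0,R)\times[0,2]$. Define the continuous map $H(x,\eta)=\rho_\eta^\omega\phi_\omega(x)$ on $Q$. By (a), the image of the side of $Q$ misses $o$. So does the image of the top. Indeed, by Lemma 6(c), $\rho_{2r_m}\phi_m(r_mx)$ lies within $c$ of $\mathcal Y_m$ for large $m$, whereas $\mathrm{dist}(\phi_m(0),\mathcal Y_m)>r_m/2$.

Choose a small open ball $U$ about $0$ such that $\phi_\omega(\bar U)$ misses the images of the side and the top. Collapsing the complement of $\phi_\omega(U)$ to a point gives a continuous map
$$q:H(\partial Q)\to\bar U/\partial U\cong\mathbb S^n,$$
and $q\circ H:\partial Q\to\mathbb S^n$ has degree $\pm1$. But $\dim H(Q)\le n$, so $q$ extends to $H(Q)$. Then $q\circ H$ extends to $Q$ and has degree $0$, a contradiction. □

**Proposition 3 (Structure of quasi-flats).** *Let $\phi:\mathbb R^n\to\mathcal V$ be an $(L,A)$-quasi-isometric embedding.*

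*(a) If $\phi(\mathbb R^n)$ lies within finite distance of a union $\mathcal Y$ of sectors, then it lies within distance $O(1)$ of $\mathcal Y$.*

*(b) There is a finite subcomplex $K$ with $\phi(\mathbb R^n)\sim S_K$.*

**Proof:** We may assume $r_0\ge2A$. Let $r=2^jr_0$. If $\phi(B(x,2\Lambda r))\subset N_r(\mathcal Y)$, then Lemma 7 gives the same inclusion with $r/2$ in place of $r$. By iteration,
$$\phi(B(x,2\Lambda r))\subset N_r(\mathcal Y)\quad\Longrightarrow\quad\phi(x)\in N_{r_0}(\mathcal Y).\tag{5}$$
This proves (a). We prove (b) in three steps.

*Step 1: finitely many sectors suffice.* Cover $B(0,3\Lambda r)$ by $N$ balls of radius $r/(2L)$, with $N$ independent of $r$. Choose a sector through the image of each center, and let $\mathcal Y_r$ be their union. Then $\phi(B(0,3\Lambda r))\subset N_r(\mathcal Y_r)$, so (5) gives $\phi(B(0,\Lambda r))\subset N_{r_0}(\mathcal Y_r)$.

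Let $j\to\infty$ along a subsequence for which the $N$ orthogonal frames converge. Since $\mathrm{dist}(X,S_{\xi(k)})$ is continuous in $k$, we obtain a finite set $\Xi$ of complete flags such that the sets $E_\xi=\phi^{-1}(N_{r_0}(S_\xi))$, $\xi\in\Xi$, cover $\mathbb R^n$.

*Step 2: discarding sectors.* By affine interpolation, choose a continuous $\psi:\mathbb R^n\to C$ at bounded distance from $\tau\circ\phi$. For $x\in E_{\xi(k)}$, the point $\phi(x)$ is at bounded distance from $[k,\psi(x)]$. So for some $A'$,
$$\|\psi(x)-\psi(y)\|\ge\|x-y\|/L-A'\qquad(x,y\in E_\xi).\tag{6}$$
Put $\mathrm{gap}(t)=\min_i(t_i-t_{i+1})$. Call $\xi$ *essential* if $\mathrm{gap}\circ\psi$ is unbounded on $E_\xi$.

If $\xi$ is not essential, then $\psi(E_\xi)$ lies within bounded distance of finitely many hyperplanes. By (6), a sufficiently separated subset of $E_\xi$ then has $O(R^{n-1})$ points in any ball of radius $R\geq1$. Hence every ball of some fixed radius meets an essential $E_\xi$. So $\phi(\mathbb R^n)$ lies within finite distance of the essential sectors.

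*Step 3: essential sectors are filled.* Let $\xi$ be essential, and fix $R$ with $R/L-A'>1$. Apply (4) to $\xi$ and the other members of $\Xi$. It gives $T$ such that $\bar B(x,R)\subset E_\xi$ whenever $x\in E_\xi$ and $\mathrm{gap}(\psi(x))\ge T$.

For such $x$, consider the homotopy
$$y\mapsto\psi(x+y)-\psi(x-sy),\qquad\|y\|=R,\quad0\le s\le1.$$
By (6) it avoids the closed unit ball. At $s=1$ it is an odd map, so it has odd degree by Borsuk's theorem. Therefore $\psi(\bar B(x,R))\supset\bar B(\psi(x),1)$.

The set $\{t:\mathrm{gap}(t)\ge T\}$ is convex and meets $\psi(E_\xi)$. Moving in steps of length at most $1$, we see that it is contained in $\psi(E_\xi)$. It is coarsely dense in $C$, so $S_\xi$ lies within finite distance of $\phi(\mathbb R^n)$. □

### 3.4 The boundary map

We use the following form of the fundamental theorem of projective geometry [16]. For $n\ge3$, every automorphism of the flag complex of an $n$-dimensional vector space over a field is induced by a semilinear bijection, possibly composed with a fixed duality.

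**Proposition 4 (Boundary map).** *For every quasi-isometry $f$ of $\mathcal V$, there is a unique automorphism $\partial f$ of $\Delta$ with $f(S_\xi)\sim S_{\partial f(\xi)}$ for all complete flags $\xi$. If $n\ge3$, then $\partial f=\partial(J^\varepsilon\Phi_g)$ for a unique $\varepsilon\in\{0,1\}$ and some $g\in\mathrm{GL}(n)$, unique up to a scalar.*

**Proof:** Call a finite subcomplex $K$ *good* if $f(S_K)\sim S_{K'}$ for some finite $K'$. By Lemma 4(b), $K'$ is unique and is monotone in $K$.

The map $t\mapsto f([g,t])$ is a quasi-isometric embedding by Lemmas 1 and 2. So every $\Sigma_g$ is good, by Lemma 5 and Proposition 3. Finite unions of good subcomplexes are good. So are finite intersections, by Lemma 4(a) applied to $f$ and to a quasi-inverse.

The standard flag equals $\Sigma_I\cap\Sigma_u$, where $u$ has columns $e_1+\dots+e_j$. Translating by $\mathrm{GL}(n)$, every complete flag is an intersection of this kind. Every flag is an intersection of two complete flags. Hence all finite subcomplexes are good.

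The same holds for a quasi-inverse, so $K\mapsto K'$ is an automorphism of the set of finite subcomplexes ordered by inclusion. It permutes the minimal nontrivial subcomplexes, which are the vertices. Two vertices are adjacent exactly when two different subcomplexes have them as their vertex set. So the permutation preserves adjacency and defines an automorphism $\partial f$ of $\Delta$. A complete flag is the largest subcomplex with its vertex set, which gives $f(S_\xi)\sim S_{\partial f(\xi)}$.

Finally, $\partial$ respects composition, $\partial\Phi_g(V)=gV$ by Lemma 5, and $\partial J(V)=V^\perp$. The field $\mathbb R$ has no nontrivial automorphism, so the last assertion follows. □

## 4 Classification of quasi-isometries and rough isometries

Except in Proposition 6, we assume $n\ge3$.

### 4.1 Preservation of the weights

The weights measure how $\mathcal A_I$ overlaps the neighboring sets $\mathcal A_u$. This is why a quasi-isometry has to respect them.

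**Lemma 8 (Diagonal boundary maps).** *Let $f$ be an $(L,A)$-quasi-isometry whose boundary map is induced by $e^{\gamma/2}$, where $\gamma\in\mathbb R^n$. There is $h:\mathbb R^n\to\mathbb R^n$ with $d(f[t],[h(t)])=O(1)$. For $i\ne j$, writing $\gamma_{ij}=\gamma_i-\gamma_j$, we have*
$$\max\{v_{ij}(h(t)),\,0,\,\gamma_{ij}\}=\max\{v_{ij}(t)+\gamma_{ij},\,0,\,\gamma_{ij}\}+O(1).\tag{7}$$
*The constants do not depend on $\gamma$.*

**Proof:** The boundary map preserves $\Sigma_I$, so $h$ exists by Proposition 3(a).

For $r\ge0$, put $u_r=I+e^{-r/2}E_{ji}$, where $E_{ji}$ is a matrix unit. Then $\kappa(u_r)=O(1)$. We claim that
$$\tfrac12(v_{ij}(t)-r)^+-O(1)\le\mathrm{dist}([t],\mathcal A_{u_r})\le(v_{ij}(t)-r)^++O(1).\tag{8}$$
The upper bound is Lemma 2(b) with $s=t$. For any $s$, the same formula bounds both $v(t_i,s_i)$ and $v(s_i,t_j)-r$ by $d([t],[u_r,s])+O(1)$. Their sum is at least $v_{ij}(t)-r$, which gives the lower bound.

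Conjugation by $e^{\gamma/2}$ sends $u_r$ to $u_{r'}$, where $r'=r+\gamma_{ij}$. So $\partial f(\Sigma_{u_r})=\Sigma_{u_{r'}}$. When $r,r'\ge0$, Proposition 3(a) and Lemma 5 place $f(\mathcal A_{u_r})$ within $O(1)$ of $\mathcal A_{u_{r'}}$.

Take $r=\max\{v_{ij}(t),0,-\gamma_{ij}\}$. By (8), $[t]$ is within $O(1)$ of $\mathcal A_{u_r}$. Thus $[h(t)]$ is within $O(1)$ of $\mathcal A_{u_{r'}}$, and (8) gives $v_{ij}(h(t))\le r'+O(1)$. This is one inequality in (7). The same argument for a quasi-inverse gives the other. □

**Proposition 5 (Uniform normalization).** *Let $f$ be an $(L,A)$-quasi-isometry of $\mathcal V$.*

*(a) The matrix $g$ in Proposition 4 can be scaled so that $\kappa(g)=O(1)$.*

*(b) If $\partial f$ is the identity, then $f$ is within $O(1)$ of a map that sends each meridian monotonically into itself and changes each weight by $O(1)$.*

**Proof:** (a) Using the singular value decomposition, compose $f$ with isometries so that $\partial f$ is induced by some $e^{\gamma/2}$. Given $j\ne l$, choose a third index $i$. Let $t_i=3R$, $t_j=-R$ and $t_l=-2R$, with all other coordinates zero. Then $v_{ij}(t)=v_{il}(t)=3R$ and $v_{jl}(t)=R$.

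For large $R$, (7) shows that $s=h(t)$ has $v_{jl}(s)>0$. Hence $s_j>s_l$, and so $v_{il}(s)\ge v_{ij}(s)$. By (7) again,
$$3R+\gamma_i-\gamma_l\ge3R+\gamma_i-\gamma_j-O(1).$$
Thus $\gamma_l-\gamma_j\le O(1)$ for all $j,l$, which proves (a).

(b) For each meridian, choose a sector $S_{\xi(k)}$ containing it. Apply Lemma 8 to $\Phi_k^{-1}f\Phi_k$ with $\gamma=0$. For $t\in C$ and $i<j$, it gives
$$v_{ji}(h(t))\le O(1),\qquad v_{ij}(h(t))^+=w_{ij}(t)+O(1).$$
So $h(t)$ is within $O(1)$ of $C$, and its weights agree with those of $t$ up to $O(1)$. By Lemma 3, a change of size $O(1)$ makes $b(h(t))=b(t)$.

On each meridian we now have a quasi-isometric embedding $\mathbb R\to\mathbb R$ with uniform constants. Such a map is within $O(1)$ of a monotone one. □

### 4.2 Quasi-isometries

**Theorem 1 (Quasi-isometries of the bicone).** *Let $n\ge3$, and equip $\mathrm{VPM}^\circ(n)$ with $d_H$ or $d_\Psi$. There is $D=D(n,L,A)$ such that every $(L,A)$-quasi-isometry $f$ of this space is within distance $D$ of a map*
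$$J^\varepsilon\circ\Phi_g\circ\sigma\quad(n\ge4),\qquad\qquad J^\varepsilon\circ\Phi_g\circ\theta^{\varepsilon'}\circ\sigma\quad(n=3).$$
*Here $\varepsilon,\varepsilon'\in\{0,1\}$, $\kappa(g)\le D$, and $\sigma$ is a slide. The exponents and the class of $g$ in $\mathrm{PGL}(n,\mathbb R)$ are determined by $f$. Conversely, for every $g\in\mathrm{GL}(n)$ and every slide $\sigma$, these maps are quasi-isometries.*

**Proof:** The converse was proved in Section 2. By Propositions 4 and 5(a), composing with $(J^\varepsilon\Phi_g)^{-1}$ makes the boundary map trivial and keeps the constants uniform. By Proposition 5(b), we may then assume that $f$ acts on each meridian $\mu$ by a monotone function $\zeta_\mu$ of the height, and changes the weights by $O(1)$.

*Step 1: orientation.* By Lemma 3, points of equal height on $\mu$ and on the axis are at a distance bounded in terms of $\mu$. So $\zeta_\mu-\zeta_{\mathrm{axis}}$ is bounded. The functions $\zeta_\mu$ are therefore either all nondecreasing or all nonincreasing. For $n=3$, we compose with $\theta$ in the second case, and this determines $\varepsilon'$.

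For $n\ge4$ the second case is impossible. On a meridian with $b=(R,\dots,R)$, the description in Lemma 3 gives
$$w_{i-1,i+1}=R+\min(R,|t_i|),\qquad1<i<n .$$
Let $s$ and $s'$ be the images of the points $t^{(2)}$ and $t^{(3)}$ on this meridian. For large $R$, preservation of $w_{13}$ and $w_{24}$ gives $s_2=O(1)$ and $s'_3=O(1)$. The point $t^{(2)}$ lies below $t^{(3)}$. If $\zeta_\mu$ were nonincreasing, Lemma 3(a) would give $s_2\ge s'_2\ge s'_3+R$, which fails for large $R$.

*Step 2: the core is almost fixed.* Fix $\mu$, and let $\ell(z)$ be the total variation of $W$ on $(-\infty,z]$. By Lemma 3(c),
$$\ell(z)=\sum_{m=1}^{2n}|W(z_m)-W(z_{m-1})|$$
for some $z_0\le\dots\le z_{2n}=z$. The map $\zeta_\mu$ preserves the order of these points and changes $W$ by $O(1)$. Hence $\ell(\zeta_\mu(z))\ge\ell(z)-O(1)$. The same argument applies to the variation on $[z,\infty)$, which equals $\ell(\infty)-\ell(z)$. Therefore
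$$|\ell(\zeta_\mu(z))-\ell(z)|\le c_1,\qquad c_1=O(1).$$

Suppose that the ball of radius $nc_1+1$ about $t$ lies in the interior of $C_p$. The function $\ell$ is nondecreasing, and its slope is at least $1/n$ while the meridian stays in that ball. By Lemma 3(a), it follows that $|\zeta_\mu(z)-z|\le nc_1$ at $t$.

Each $C_p$ is a convex cone with nonempty interior. Adding a fixed interior vector of length $O(1)$ therefore takes any point of $C_p$ to a point of the kind just considered. Since $f$ is coarsely Lipschitz, it moves every point of the core by $O(1)$.

*Step 3: construction of the slide.* Let $\sigma$ be the identity on the core. On each component of the complement of the core in $\mu$, let $\sigma$ be $\zeta_\mu$ followed by the nearest-point projection, in the height coordinate, onto the closure of that component.

The finite endpoints of the component lie in the core. By Step 2 and monotonicity, $\sigma$ is within $O(1)$ of $f$. It is nondecreasing on meridians and satisfies (3), so it is a slide.

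Slides and $\theta$ preserve every sector, so they have trivial boundary map. Uniqueness of $\varepsilon$ and of the class of $g$ follows from Proposition 4. □

Let $G_n=\mathrm{PGL}(n,\mathbb R)\rtimes\mathbb Z/2$, where $\mathbb Z/2$ acts by $g\mapsto g^{-\top}$. For scalar $g$, the map $\Phi_g$ has bounded displacement by Lemma 2(a). Theorem 1 therefore gives the following.

**Corollary 1 (Quasi-isometry group).** *Modulo bounded distance, the quasi-isometries of $\mathrm{VPM}^\circ(n)$ form a group $\mathcal K_n\rtimes G_n$. For $n\ge4$, the group $\mathcal K_n$ consists of the classes of slides. For $n=3$, these classes have index two in $\mathcal K_3$.*

**Corollary 2 (The center is coarsely fixed).** *For $n\ge3$, every $(L,A)$-quasi-isometry moves $I/2$ by $O(1)$. Hence the bicone is not quasi-isometric to $(\mathrm{PD}(n),d_{\mathrm{AIRM}})$, nor to any metric space whose isometry group has a coarsely dense orbit.*

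**Proof:** Slides, $\theta$ and $J$ fix $I/2$, and $d(\Phi_g(I/2),I/2)\le\kappa(g)$. Conjugating the isometries of a space as in the statement would give quasi-isometries of the bicone, with fixed constants, that move $I/2$ arbitrarily far. □

### 4.3 Rough isometries

**Theorem 2 (Rough isometries of the bicone).** *Let $n\ge3$. Suppose that $f:\mathrm{VPM}^\circ(n)\to\mathrm{VPM}^\circ(n)$ has $A$-dense image and*
$$|d_H(f(X),f(Y))-d_H(X,Y)|\le A\qquad\text{for all }X,Y.$$
*Then $f$ is within a distance $D(n,A)$ of $\Phi_g$ or $J\Phi_g$ for some $g\in\mathrm{GL}(n)$. Modulo bounded distance, the rough isometries of $d_H$ form the group $G_n$.*

**Proof:** By Theorem 1 and Lemma 1, we may assume that $f$ is a slide $\sigma$, or $\theta\sigma$ when $n=3$, and that it changes $d_H$ by $O(1)$. We must show that its displacement is $O(1)$.

The map $f$ preserves each $\mathcal A_k$ with $k\in O(n)$. Identify this set with $\mathbb R^n$ by $t\mapsto[k,t]$. By (1), $d_H=\delta+O(1)$ on it, where
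$$\delta(t,s)=m(t,s)+m(s,t),\qquad m(t,s)=\max_i\max(t_i^+-s_i^+,\ t_i^--s_i^-).$$
In particular, $\delta(t,0)=\|t\|$. Since $n\ge3$, the points $0$ and $\pm Re_i$ belong to the core.

Suppose first that $f=\theta\sigma$. It fixes $0$ and reverses the axis, so $f(R\mathbf 1)=-R\mathbf 1+O(1)$. Also $f(R,0,0)=(R,-R,-R)$. However,
$$\delta\big(R\mathbf 1,(R,0,0)\big)=R,\qquad\delta\big(-R\mathbf 1,(R,-R,-R)\big)=2R,$$
which is impossible for large $R$.

So $f=\sigma$, and it fixes $0$ and all the points $\pm Re_i$. Put $a_i=\max_{j\ne i}|t_j|$. For $R\ge\|t\|$,
$$\delta(t,\pm Re_i)=R-t_i^\pm+\max(t_i^\mp,a_i).$$
If $|t_i|\le a_i$, then $\delta(t,-Re_i)-\delta(t,Re_i)$ equals $t_i$. Otherwise $|t_i|=\|t\|$, and this difference has the sign of $t_i$ and modulus at least $\|t\|$.

In both cases, $t_i$ is the truncation of the difference to the interval $[-\delta(t,0),\delta(t,0)]$. Take $R\geq\max(\|t\|,\|f(t)\|)$. The map $f$ changes each of these three distances by $O(1)$, so $f(t)=t+O(1)$. □

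### 4.4 The case $n=2$ and complex effects

**Proposition 6 (Flexibility for $n=2$).** *The bicone $\mathrm{VPM}^\circ(2)$ is quasi-isometric to $(\mathrm{PD}(2),d_{\mathrm{AIRM}})$. Every bi-Lipschitz homeomorphism of $\mathbb{RP}^1$ is the boundary map of a rough isometry of $d_H$.*

**Proof:** By (2), Lemma 2(c) holds, with the same proof, for $d_T$ and the matrices $ke^tk^\top$, once $w_{ij}$ is replaced by $|t_i-t_j|$. Moreover, $d_T$ is bi-Lipschitz to $d_{\mathrm{AIRM}}$. Send $[k,t]$ to $ke^{t'}k^\top$, where $t'_1-t'_2=w_{12}(t)$ and $t'_1+t'_2=z(t)$. This bijection matches the only nontrivial weight, and $t\mapsto t'$ is bi-Lipschitz by Lemma 3. So it is a quasi-isometry.

Now let $\vartheta$ be the angle between top eigenlines of $X$ and $Y$. By (2), each of the four terms $\log\lambda_{\max}$ in (1) equals
$$\max(a+\log\cos^2\vartheta,\ a'+\log\sin^2\vartheta)+O(1),$$
where $a\le a'$ depend only on the ordered eigenvalues. This is $\max(a,\,a'+\log\sin^2\vartheta)+O(1)$. A bi-Lipschitz map of $\mathbb{RP}^1$ changes $\log\sin^2\vartheta$ by a bounded amount. Applying it to the top eigenline, and keeping the eigenvalues, gives the required rough isometry. □

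**Theorem 3 (Quantum effects).** *For $n\ge3$, Theorems 1 and 2 hold for the Hilbert distance on the complex Hermitian matrices $0\prec X\prec I$, with $g\in\mathrm{GL}(n,\mathbb C)$ and with a possible extra factor $X\mapsto\bar X$.*

**Proof:** Replace transposes by adjoints and $O(n)$ by $U(n)$. Formula (1) and the real cone $C$ are unchanged. The arguments above used the ground field only at the end of Proposition 4, where a field automorphism $\chi$ of $\mathbb C$ may now appear. It remains to show that $\chi$ is the identity or complex conjugation.

Compose $f$ with $J$, some $\Phi_g$, and conjugation, as needed, so that $\partial f$ is induced by $\chi$ acting on coordinates and $\chi(\sqrt{-1})=\sqrt{-1}$. The graph of $\chi$ is then a vector space over $\mathbb Q(\sqrt{-1})$. Its closure is a complex subspace of $\mathbb C^2$ containing $(1,1)$. If $\chi\ne\mathrm{id}$, the closure is all of $\mathbb C^2$, so there are $c_m\to0$ with $\chi(c_m)\to\frac12$.

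As in Lemma 8, $f$ and its quasi-inverse preserve $\mathcal A_I$ up to bounded distance. So $f$ induces a coarsely surjective map $h:\mathbb R^n\to\mathbb R^n$. In the same way, $f(\mathcal A_{I+c_mE_{21}})$ lies within a distance independent of $m$ of $\mathcal A_{I+\chi(c_m)E_{21}}$.

Estimate (8) depends only on the modulus of the off-diagonal entry. It shows that each $[t]$ is within $O(1)$ of $\mathcal A_{I+c_mE_{21}}$ for large $m$. It then bounds $v_{12}(h(t))$ from above, independently of $t$. This contradicts coarse surjectivity. □

## 5 Summary and discussion

Table 1 collects the symmetry groups of the real Hilbert bicone. The last two rows are taken modulo bounded distance.

| Maps | Group for $n\ge3$ | Source |
|---|---|---|
| Isometries | $\mathrm{PO}(n)\times\mathbb Z/2$ | [2] |
| Rough isometries | $G_n=\mathrm{PGL}(n,\mathbb R)\rtimes\mathbb Z/2$ | Theorem 2 |
| Quasi-isometries | $\mathcal K_n\rtimes G_n$ | Corollary 1 |

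*Table 1: Symmetries of the Hilbert VPM distance.*

James' map depends on a reference covariance, taken to be $I$. By Lemma 1, changing the reference changes all Hilbert distances by a bounded amount. Theorem 2 is the converse: up to bounded displacement, the only rough isometries come from linear changes of variables and from exchanging covariance and precision. By Corollary 2, the large-scale geometry still locates the reference up to a bounded error.

The constants $D$ come from an ultralimit argument and are not explicit. We have not determined how they grow with $n$.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal V$ | The bicone $\mathrm{VPM}^\circ(n)$ |
| $d_H,\ d_\Psi,\ d$ | Hilbert, bilogdet and auxiliary distances |
| $\Phi_g,\ J$ | Order automorphism, complement |
| $[g,t]$ | The matrix $\iota(ge^tg^\top)$ |
| $\tau(X)\in C$ | Ordered log-eigenvalues of $\iota^{-1}(X)$ |
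| $w_{ij},\ b,\ z$ | Weights, consecutive weights, height |
| $C_p$ | Cones defining the core |
| $\sigma,\ \theta,\ \rho_\eta$ | Slide, exceptional flip, shrinking map |
| $S_\xi,\ S_K$ | Sector, matrices with spectral flag in $K$ |
| $\mathcal A_g,\ \Sigma_g$ | Quasi-flat and subcomplex of the basis $g$ |
| $\partial f$ | Automorphism of the flag complex $\Delta$ induced by $f$ |

## References

1. A. T. James. The variance information manifold and the functions on it. In *Multivariate Analysis III*, Academic Press, 1973.
2. J. Karwowski and F. Nielsen. Hilbert geometry of the symmetric positive-definite bicone: Application to the geometry of the extended Gaussian family. arXiv:2508.14369.
3. J. Karwowski and F. Nielsen. Geometric structures and deviations on James' symmetric positive-definite matrix bicone domain. arXiv:2603.02483.
4. C. Walsh. Gauge-reversing maps on cones, and Hilbert and Thompson isometries. *Geom. Topol.* 22, 2018.
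5. M. Mori and P. Šemrl. Loewner's theorem for maps on operator domains. arXiv:2006.04488.
6. P. Šemrl. Order automorphisms of effect algebras. arXiv:2602.20888.
7. A. Bernig. Hilbert geometry of polytopes. *Arch. Math.* 92, 2009.
8. C. Vernicos. Lipschitz characterisation of polytopal Hilbert geometries. arXiv:0812.1032.
9. B. Colbois and P. Verovic. Hilbert geometry for strictly convex domains. *Geom. Dedicata* 105, 2004.
10. B. Kleiner and B. Leeb. Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings. *Publ. Math. IHÉS* 86, 1997.
11. A. Eskin and B. Farb. Quasi-flats and rigidity in higher rank symmetric spaces. *J. Amer. Math. Soc.* 10, 1997.
12. G. D. Mostow. *Strong Rigidity of Locally Symmetric Spaces*. Princeton University Press, 1973.
13. B. Kleiner and U. Lang. Higher rank hyperbolicity. *Invent. Math.* 221, 2020.
14. W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
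15. M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
16. J. Tits. *Buildings of Spherical Type and Finite BN-Pairs*. Lecture Notes in Mathematics 386, Springer, 1974.
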